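# A Tower Barrier for Deep Dirichlet and Beta Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

At constant concentration, an infinitely deep hierarchical Dirichlet or beta process collapses: every weight tends to 0 or 1. We study how much can be repaired by changing the concentration. Along a path whose concentrations $c_n$ are shared by all features, and possibly chosen adaptively, either every feature keeps positive weight in the limit or only finitely many do. A nested logarithm decides which case occurs. For deterministic $c_n$ it also gives the expected number of atoms in the Dirichlet limit to within one. Only finitely many features survive if $c_n$ is at most a tower of exponentials of height $n+O(1)$, and under a mild regularity condition this threshold is sharp. We find the corresponding threshold for Pitman–Yor layers with deterministic, regular, nondecreasing concentrations and discounts bounded away from zero. Finally, by letting the concentration depend on the parent's weight, we construct a conjugate hierarchical beta process in which each weight stays away from 0 and 1 along any fixed path.

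## 1 Introduction

A hierarchical prior shares information among related data by centering the parameter at each node of a tree on the parameter at its parent. If the depth is not fixed in advance, the prior has to make sense along infinite paths. Steinhardt and Ghahramani (2012) observed that the parameters along a path form a martingale, and used its limit to generate the data. They also found that this limit is degenerate for the hierarchical Dirichlet process (HDP; Teh et al., 2006) and the hierarchical beta process (HBP; Thibaux and Jordan, 2007). At constant concentration every weight tends to 0 or 1, at the speed of a tower of exponentials. Their supplement ends by asking for a version of the HBP that behaves well at infinite depth.

The obvious repair is to let the concentration $c_n$ grow with the depth $n$. A weight $\theta_n$ then satisfies
$$E[\theta_n(1-\theta_n)\mid\theta_0]=\theta_0(1-\theta_0)\prod_{j=1}^n\frac{c_j}{c_j+1},$$
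so collapse stops being certain once $\sum 1/c_n<\infty$. This suggests that quadratic or exponential growth should suffice.

We show that it does not. Even when $c_n$ is a tower of height $n+100$, the HDP converges along a path to a measure with finitely many atoms, and all but finitely many weights still decay at tower speed. For $c_n=2^n$ the expected number of atoms is below 2.3. The lower bound persists under hyperpriors and adaptive rules of the same growth, and it holds simultaneously on all paths of a tree of bounded degree. We then show how to escape it while keeping beta layers.

Earlier work mostly keeps either the depth or the concentration fixed. Cluster counts at fixed depth are studied by Camerlenghi et al. (2019) and Favaro et al. (2025). Alsmeyer et al. (2017) prove sharp tower-scale limit theorems for repeated Chinese restaurants at constant concentration. Their normalizing map $x\mapsto 1+\log x$ is the case $c=1$ of the exponent map in our inequality (4). The series $\sum 1/c_n$ also governs the Dirichlet hierarchies of Dawson et al. (1995), which are infinite toward the root rather than the leaves. Pitman–Yor layers, used in deep language models (Teh, 2006; Wood et al., 2009), were suggested as a remedy by Steinhardt and Ghahramani (2011).

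Our method of composing Laplace exponents comes from branching processes (Jiřina, 1958; Grey, 1974; see Kersting, 2020, for varying environments). It applies directly to gamma layers. Beta layers lack the branching property, and we replace it with two inequalities that lose only an additive constant over infinitely many levels. To our knowledge, the resulting thresholds are new.

Section 2 describes the model, Section 3 states the lower bounds, and Section 4 gives the reformulated HBP. The longer proofs are in Appendices A–E.

## 2 Model Description

### 2.1 Beta and Dirichlet Layers

Let $T$ be a rooted tree, and write $p(v)$ and $|v|$ for the parent and depth of a node $v$. The root carries the weights $(\theta_{0,l})_{l\ge1}$ of a beta process or a Dirichlet process, with fixed concentration $c_0>0$ and a diffuse base measure of mass $\gamma$. In the Dirichlet case $\gamma=1$. We call the indices $l$ *features*. In both cases, for $f\geq 0$,
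$$E\sum_l f(\theta_{0,l})=\gamma\int_0^1 f\,d\nu_{c_0},\qquad \nu_c(dx)=c\,x^{-1}(1-x)^{c-1}dx. \tag{1}$$
In particular, $E\sum_l\theta_{0,l}=\gamma$, and $E\sum_l\theta_{0,l}^{\eta}<\infty$ for every $\eta>0$.

Let $(\mathcal F_n)$ be a filtration such that $\mathcal F_n$ contains the weights down to depth $n$. We assume that
$$\theta_{v,l}\mid\mathcal F_{|v|-1}\sim \mathrm{Beta}\big(c_{v,l}\,\theta_{p(v),l},\ c_{v,l}(1-\theta_{p(v),l})\big), \tag{2}$$
where $c_{v,l}\in(0,\infty)$ is $\mathcal F_{|v|-1}$-measurable. This allows hyperpriors and rules that inspect the ancestors' weights.

The concentrations are *shared* if they do not depend on $l$. Both the HBP and the HDP satisfy (2) with shared concentrations. We make no assumption about the dependence between features.

Along a fixed infinite path we index by depth. Under the nested Chinese restaurant process the path of a datum is independent of the weights, so it may be treated as fixed. By Doob's theorem, $\theta_{n,l}$ converges almost surely to some $\theta_{\infty,l}$. Feature $l$ *survives* if $\theta_{\infty,l}>0$, and $K$ denotes the number of survivors. For the HDP, $K$ is the number of atoms of the limiting measure.

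### 2.2 Growth Conditions

Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$. A sequence $(x_n)$ is *tower-bounded* if, for some $k$, we have $x_n\le\mathrm{tow}(n+k)$ for all $n$.

Define
$$r_n=\Big(\sum_{j\ge n}1/c_j\Big)^{-1}\le c_n.$$
The sequence $(c_n)$ is *regular* if $r_n\ge c_n^{\epsilon}$ for some $\epsilon>0$ and all large $n$. This holds whenever $c_n/n^p$ is eventually nondecreasing for some $p>1$, because then $1/r_n=O(n/c_n)=O(c_n^{1/p-1})$.

Finally, let
$$\phi_c(u)=c\log(1+u/c),\qquad \Phi_{n,N}=\phi_{c_n}\circ\cdots\circ\phi_{c_N},\qquad \Lambda_n=\lim_{\lambda\to\infty}\lim_{N\to\infty}\Phi_{n,N}(\lambda).$$
The function $\phi_c(u)$ increases in both $u$ and $c$, and $(1/u+1/c)^{-1}\le\phi_c(u)\le u$. Hence the inner limit is decreasing and the outer limit is increasing. By continuity, $\Lambda_n=\phi_{c_n}(\Lambda_{n+1})$, where $\phi_c(\infty)=\infty$. We write $\Lambda=\Lambda_0$.

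## 3 Limits of Deep Hierarchies

### 3.1 A Survival Criterion

**Theorem 3.1.** *Consider a path with shared concentrations. Almost surely, finitely many features survive on $\{\Lambda<\infty\}$, and every feature survives on $\{\Lambda=\infty\}$. If the concentrations are deterministic, then*
$$\gamma\Lambda\le E[K]\le\gamma(\Lambda+1).$$

The same estimates control what a finite data set can display. Each datum is generated from the limiting weights on its path, independently given the weights.

**Proposition 3.2.** *Suppose that all concentrations at depth $j$ equal a constant $c_j$, and that sibling subtrees are independent given their parent. Then $m$ data on fixed paths through a node of depth $n$ display at most $\gamma(1+\Phi_{0,n}(m-1))$ distinct features in expectation.*

### 3.2 The Tower Barrier

Our lower bound applies to a whole tree. It also lets each feature have its own concentration, which may be large when the feature is rare.

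**Theorem 3.3.** *Let $T$ be a fixed tree whose level sizes are tower-bounded, and let $0\le s<1$. Almost surely on the event that, for some $k$,*
$$c_{v,l}\le \mathrm{tow}(|v|+k)\,\theta_{p(v),l}^{-s}\quad\text{for all non-root }v\text{ and all }l,$$
*the following holds. For every $j$, all but finitely many features satisfy $\theta_{v,l}\le 1/\mathrm{tow}(|v|+j)$ at every node $v$.*

For shared concentrations, the tower cannot be replaced by any regular sequence that is not tower-bounded.

**Theorem 3.4.** *Consider a path with shared concentrations. Almost surely, $K<\infty$ if $(c_n)$ is tower-bounded, and every feature survives if $(r_n)$ is not tower-bounded. In particular, for regular $(c_n)$, almost surely $K<\infty$ if and only if $(c_n)$ is tower-bounded.*

**Example 1.** For constant $c_n$ we have $\Lambda=0$, so $E[K]\le\gamma$. This recovers the collapse of the HDP to one atom.

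**Example 2.** For $c_n=2^n$, scaling gives $\Lambda_1=2\Lambda$, so $\Lambda=\log(1+2\Lambda)$. Here $\Lambda\ge r_0>0$ (Appendix C), and $\Lambda<\infty$ by Theorems 3.1 and 3.4. Thus $\Lambda\approx1.256$. The effect is visible at small depths: by Proposition 3.2, $10^{100}$ data below a node of depth 5 occupy fewer than 2.5 HDP clusters on average.

**Example 3.** Finitely many features survive if $c_n=\mathrm{tow}(n+100)$. All survive if $c_n=\mathrm{tow}(n+\lfloor\log(n+1)\rfloor)$.

Crossing the threshold has its own cost. For deterministic concentrations, summing conditional variances gives $E(\theta_{\infty,l}-\theta_{n-1,l})^2\le 1/(4r_n)$. A regular schedule that keeps infinitely many features therefore leaves variance below $1/\mathrm{tow}(n)$ at infinitely many depths $n$. Its lower levels are essentially copies of their parents.

### 3.3 Pitman–Yor Layers

Now let the measure at depth $n$ be a Pitman–Yor process with deterministic discount $\sigma_n$ and concentration $c_n>0$. Its base is the measure at depth $n-1$, or a diffuse probability measure when $n=0$. The weights of the root's atoms are again bounded martingales, and we define $K$ as before.

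Let $D\in\{0,1,\dots,\infty\}$ be a random depth with $P[D\ge n]=\sigma_0\cdots\sigma_{n-1}$, and put $c_\infty=r_\infty=\infty$.

**Theorem 3.5.** *Suppose that $0<\sigma_*\le\sigma_n<1$ for all $n$. Then*
$$\log E[K]\le 1/\sigma_*+E\log(1+c_D).$$
*If $E\log(1+c_D)=\infty$ and $(c_n)$ is nondecreasing and regular, then almost surely every feature survives.*

For a constant discount $\sigma$, the test is whether $\sum\sigma^n\log(1+c_n)$ converges. For instance, $c_n=\exp(b^n)$ with $b>1$ keeps infinitely many atoms exactly when $b\ge1/\sigma$. A fixed discount thus lowers the barrier from a tower to a double exponential, but does not remove it.

## 4 Reformulating the Hierarchical Beta Process

By Theorem 3.3, multiplying the concentration by $\theta^{-s}$ with $s<1$ leaves the barrier in place. The next theorem identifies how strong the dependence on the parent's weight must be. It is a discrete counterpart of Feller's boundary test for diffusions.

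**Theorem 4.1.** *Let $g:(0,1]\to(0,\infty)$ be such that $xg(x)$ is nondecreasing. Along a path, let $c_{n,l}=a_n\,g(\theta_{n-1,l})$ with deterministic $a_n>0$.*

*(i) If $\int_0^1g=\infty$, then for every schedule with $\sum1/a_n<\infty$, almost surely every feature survives.*

*(ii) If $\int_0^1g<\infty$, then for some schedule with $\sum1/a_n<\infty$, we have $E[K]<\infty$.*

Applying the choice $g(x)=1/x$ at both endpoints gives an explicit model.

**Proposition 4.2.** *Along a path, for $n\ge 1$, let*
$$\theta_n\mid\mathcal F_{n-1}\sim\mathrm{Beta}\Big(\frac{(n+1)^2}{1-\theta_{n-1}},\ \frac{(n+1)^2}{\theta_{n-1}}\Big).$$
*Then $(\theta_n)$ is a martingale, and for every $\epsilon>0$,*
$$P\big[\inf_n\theta_n<\epsilon\theta_0\mid\mathcal F_0\big]\le2\epsilon,\qquad P\big[\inf_n(1-\theta_n)<\epsilon(1-\theta_0)\mid\mathcal F_0\big]\le2\epsilon.$$
*Almost surely, the conditional variance of step $n$ is of exact order $n^{-2}$.*

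*Proof.* Write $\theta=\theta_{n-1}$ and $a=(n+1)^2$. The layer has the form (2) with $c=a/(\theta(1-\theta))$. Since $c\theta\ge a>1$,
$$E[1/\theta_n\mid\mathcal F_{n-1}]=\frac{c-1}{c\theta-1}\le\frac1\theta\cdot\frac a{a-1}.$$
Now $\prod_{m\ge2}m^2/(m^2-1)=2$, so given $\mathcal F_0$ the submartingale $\theta_0/\theta_n$ has mean at most 2. Doob's maximal inequality gives the first bound, and symmetry gives the second.

It follows that $\theta_\infty\in(0,1)$ almost surely. The conditional variance is $\theta^2(1-\theta)^2/(a+\theta(1-\theta))$, which proves the last claim. ∎

Running this chain independently for each feature gives an HBP with conjugate layers in which every feature survives and the variation between levels fades only polynomially. If the depth is stored in the latent parameter, the same transition rule applies at every node. Keeping the shape parameter away from zero is a familiar device for gamma Markov chains (see Filstroff et al., 2021).

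One convenience is necessarily lost. Lemma C.1 of Steinhardt and Ghahramani (2012) marginalizes long paths using the fact that, for a datum $X$ on the path, $E[\theta_n\mid\theta_{n-1}=\theta,X=0]$ is linear in $\theta$. For a beta layer with concentration $c(\theta)$, this expectation is $\theta c(\theta)/(c(\theta)+1)$. It is affine only if $c(\theta)$ is constant. Beta layers that keep the linear formula are therefore subject to the tower barrier.

## 5 Conclusion

No tower-bounded choice of shared concentrations keeps infinitely many features in an infinitely deep HDP or HBP. A concentration inversely proportional to the parent's weight keeps all of them, provided only that $\sum 1/a_n<\infty$. These results concern the prior. We have not analyzed posterior samplers for the model of Proposition 4.2, and finding an efficient substitute for the linear path formula is a natural next problem.

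## A Statistics of Beta Layers

Throughout this appendix, $\theta\in(0,1)$, $c>0$, and $\theta'\sim\mathrm{Beta}(c\theta,c(1-\theta))$. We write $\psi$ for the digamma function.

**Lemma A.1.** *For every $u\ge0$,*
$$E\,e^{-u\theta'}\le e^{-\phi_c(u)\theta}, \tag{3}$$
$$E(1-\theta')^{1+u}\ge(1-\theta)^{1+\phi_c(u)}. \tag{4}$$

*Proof.* Let $S\sim\mathrm{Gamma}(c,1)$ be independent of $\theta'$. Then $S\theta'\sim\mathrm{Gamma}(c\theta,1)$ and $E[S/c]=1$. Jensen's inequality in $S$ gives
$$Ee^{-u\theta'}\le Ee^{-uS\theta'/c}=(1+u/c)^{-c\theta},$$
which is (3).

For (4), let
$$M(t)=E(1-\theta')^{1+t}=\frac{\Gamma(c-c\theta+1+t)\,\Gamma(c)}{\Gamma(c-c\theta)\,\Gamma(c+1+t)}.$$
For $z>0$ we have $\psi'(z+1)=\sum_{j\ge1}(z+j)^{-2}\le1/z$. Hence
$$(\log M)'(t)=-\int_{c+t-c\theta}^{c+t}\psi'(z+1)\,dz\ \ge\ \log\Big(1-\frac{c}{c+t}\theta\Big)\ \ge\ \frac c{c+t}\log(1-\theta),$$
where the last step uses concavity of the logarithm. Integrate over $[0,u]$ and use $M(0)=1-\theta$. ∎

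Two consequences are needed, one for the root and one for small weights.

**Lemma A.2.** *For every $u\ge0$,*
$$\int(1-e^{-ux})\,\nu_c(dx)\ge\phi_c(u),\qquad\int\big(1-(1-x)^{1+u}\big)\nu_c(dx)\le1+\phi_c(u). \tag{5}$$
*If $C\ge\max(c,1)$ and $0<\epsilon\le1/e$, then*
$$P[\theta'>\epsilon]\le6C\theta\log(1/\epsilon). \tag{6}$$

*Proof.* As $\theta\to0$, the density of $\theta'$ divided by $\theta$ converges to the density of $\nu_c$. Both integrands in (5) are at most $(1+u)x$. For $\theta\le1/2$, their products with the rescaled density are therefore bounded by a constant times $(1-x)^{c/2-1}$. Subtract (3) and (4) from 1, divide by $\theta$, and apply dominated convergence to obtain (5).

For (6), take $u=1/\epsilon$. If $\theta'>\epsilon$, then $1-(1-\theta')^{1+u}\ge1-e^{-1}>1/2$. Markov's inequality and (4) give
$$P[\theta'>\epsilon]\le2\theta(1+\phi_c(u)).$$
Finally, $\phi_c(u)\le C\log(1+u)\le2C\log(1/\epsilon)$ and $1\le C\log(1/\epsilon)$. ∎

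**Lemma A.3.** *We have $E\log(\theta/\theta')\le1/(c\theta)$. If $c\theta\le1$ and $\theta\le1/4$, then $E\sqrt{\theta'}\le\sqrt{0.9\,\theta}$.*

*Proof.* Use $E\log\theta'=\psi(c\theta)-\psi(c)$ and the standard bounds $\log z-1/z\le\psi(z)\le\log z$. This gives the first claim.

For the second, let $R(z)=\Gamma(z+1)/\Gamma(z+\frac12)$. Watson (1959) showed that $z+\frac14\le R(z)^2\le z+\frac12$ for $z>0$. Since $E\sqrt{\theta'}=\theta R(c)/R(c\theta)$,
$$\big(E\sqrt{\theta'}\big)^2\le\theta\,\frac{c\theta+\theta/2}{c\theta+1/4}\le\theta\,\frac{1+1/8}{1+1/4}=0.9\,\theta.$$
This proves the second claim. ∎

## B Survival Along a Path

*Proof of Theorem 3.1.* We invert the maps $\phi_{c_n}$, so that the exponents depend only on the past. Lemma A.1 then yields one supermartingale that detects extinction and another that detects survival.

Fix $u>0$. Put $u_0=u$ and $u_n=\phi_{c_n}^{-1}(u_{n-1})$ for $n\ge1$. Then $u_n$ is $\mathcal F_{n-1}$-measurable and nondecreasing in $n$, and $\Phi_{1,N}(u_N)=u$.

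If $u<\Lambda_1$, some $\lambda$ satisfies $\Phi_{1,N}(\lambda)>u$ for all $N$. Hence $u_N<\lambda$ for all $N$. If $u>\Lambda_1$, then for every $\lambda$ there is an $N$ with $\Phi_{1,N}(\lambda)<u$. Hence $u_N\to\infty$.

Fix a feature and drop its index. By Lemma A.1,
$$Y_n=e^{-u_n\theta_n}\quad\text{and}\quad Z_n=1-(1-\theta_n)^{1+u_n}$$
are nonnegative supermartingales. We have $Y_n\to1$ on $\{\theta_\infty=0,\ \Lambda_1>u\}$ and $Z_n\to1$ on $\{\theta_\infty>0,\ \Lambda_1<u\}$. Fatou's lemma gives
$$P[\theta_\infty=0,\ \Lambda_1>u\mid\mathcal F_0]\le e^{-u\theta_0}, \tag{7}$$
$$P[\theta_\infty>0,\ \Lambda_1<u\mid\mathcal F_0]\le1-(1-\theta_0)^{1+u}\le(1+u)\theta_0. \tag{8}$$

Letting $u\to\infty$ in (7) shows that each feature survives almost surely on $\{\Lambda_1=\infty\}$. Summing (8) over features gives $E[K;\Lambda_1<u]\le\gamma(1+u)$, so $K<\infty$ almost surely on $\{\Lambda_1<\infty\}$. Since $\Lambda=\phi_{c_0}(\Lambda_1)$, this is the stated dichotomy.

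Now let the concentrations be deterministic. By (7), (1) and (5), we have $E[K]\ge\gamma\phi_{c_0}(u)$ whenever $u<\Lambda_1$. By (8), (1) and (5), we have $E[K]\le\gamma(1+\phi_{c_0}(u))$ whenever $u>\Lambda_1$. Letting $u\to\Lambda_1$ proves both bounds. The lower bound is trivial when $\Lambda_1=0$, and the upper bound is trivial when $\Lambda_1=\infty$. ∎

*Proof of Proposition 3.2.* Fix a feature. For a node $v$ with $m_v$ data below it, let $h_v(\theta)$ be the probability that none of them displays the feature, given $\theta_v=\theta$. We claim that $h_v(\theta)\ge(1-\theta)^{m_v}$.

If these data share one path, the claim is Jensen's inequality for $E[(1-\theta_\infty)^{m_v}\mid\theta_v]$. This covers all sufficiently deep nodes. For other nodes, induction and Jensen's inequality give
$$h_v(\theta)=\prod_{w:\,p(w)=v}E[h_w(\theta_w)\mid\theta_v=\theta]\ \ge\ \prod_w(1-\theta)^{m_w}=(1-\theta)^{m_v}.$$

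Apply the claim at the given node of depth $n$, and then apply (4) $n$ times. Given $\theta_0$, the feature is absent with probability at least $(1-\theta_0)^{1+\Phi_{1,n}(m-1)}$, where $\Phi_{1,0}$ is the identity. Summing the complementary probabilities with (1) and (5) finishes the proof. ∎

## C Tower Growth

*Proof of Theorem 3.3.* We place a falling ceiling over each rare feature and bound the chance that any node crosses it.

Let $A_k$ be the event in the theorem for a given $k$. These events increase with $k$. It therefore suffices to work on $A_k$ for $k\ge j$ so large that level $n$ has at most $t_n=\mathrm{tow}(n+k)$ nodes, for every $n$.

Put $\eta=(1-s)/4$. All but finitely many features satisfy $\theta_{0,l}^{-\eta}\ge t_1$. Fix such a feature, drop its index, and define
$$y_0=\theta_0^{-\eta},\qquad y_{n+1}=e^{y_n},\qquad\epsilon_n=y_n^{-1/\eta}.$$
Then $y_n\ge t_{n+1}$, $y_{n+1}\ge2y_n$, and $\epsilon_0=\theta_0$.

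Let $w$ have depth $n+1$, and consider the $\mathcal F_n$-measurable event
$$\{\theta_{p(w)}\le\epsilon_n,\quad c_w\le t_{n+1}\theta_{p(w)}^{-s}\}.$$
On this event, (6) with $C=t_{n+1}\theta_{p(w)}^{-s}$ gives
$$P[\theta_w>\epsilon_{n+1}\mid\mathcal F_n]\le6\,t_{n+1}\,\epsilon_n^{1-s}\log(1/\epsilon_{n+1})\le6\,y_n\cdot y_n^{-4}\cdot\frac{y_n}{\eta}=\frac6{\eta y_n^2}.$$

If $A_k$ holds and some node $v$ has $\theta_v>\epsilon_{|v|}$, then the displayed event holds at any such node of least depth. Level $n+1$ has at most $y_n$ nodes. Hence
$$P\big[A_k\text{ and }\theta_v>\epsilon_{|v|}\text{ for some }v\mid\mathcal F_0\big]\le\sum_{n\ge0}\frac6{\eta y_n}\le\frac{12}\eta\,\theta_0^{\eta}.$$

By (1), the sum of these bounds over features has finite expectation. So, almost surely on $A_k$, all but finitely many features satisfy
$$\theta_v\le\epsilon_{|v|}\le1/y_{|v|}\le1/\mathrm{tow}(|v|+j)$$
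at every node. ∎

*Proof of Theorem 3.4.* The first claim is Theorem 3.3 for a single path with $s=0$.

For the second, Theorem 3.1 reduces the task to showing that $(r_n)$ is tower-bounded whenever $\Lambda<\infty$. If $r_0=0$, then every $r_n$ is zero. Otherwise put $b=\min(1,r_0)$, so that $c_n\ge b$ for all $n$. Then
$$\Lambda_n=\phi_{c_n}(\Lambda_{n+1})\ge b\log(1+\Lambda_{n+1}/b),$$
and therefore $\Lambda_{n+1}/b\le e^{\Lambda_n/b}$. Choose $k$ with $\Lambda/b\le\mathrm{tow}(k)$. By induction, $\Lambda_n\le b\,\mathrm{tow}(n+k)$.

On the other hand, iterating $1/\phi_c(u)\le1/u+1/c$ gives $1/\Phi_{n,N}(\lambda)\le1/\lambda+1/r_n$. Thus $r_n\le\Lambda_n\le\mathrm{tow}(n+k)$, as required.

Finally, suppose that $(c_n)$ is regular and $r_n\le\mathrm{tow}(n+k)$ for all $n$. Then $c_n\le\mathrm{tow}(n+k)^{1/\epsilon}\le\mathrm{tow}(n+k+1)$ for large $n$. Increasing $k$ covers the remaining terms, so $(c_n)$ is tower-bounded. ∎

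## D Properties of Pitman–Yor Hierarchies

We use two known facts about a Pitman–Yor process with discount $\sigma\in(0,1)$ and concentration $c>0$.

First, draws from it are generated by a Chinese restaurant whose tables are labeled by independent draws from the base measure. Customer $j+1$ opens a table with unconditional probability $E(1-V)^j$, where $V\sim\mathrm{Beta}(1-\sigma,c+\sigma)$ (Pitman, 2006, Chapters 2–3).

Second, the mass $\theta'$ assigned to a set of base mass $\theta$ satisfies
$$E(1+t\theta')^{-c}=\big(1-\theta+\theta(1+t)^\sigma\big)^{-c/\sigma},\qquad t\ge0 \tag{9}$$
(see James et al., 2008, equation (15)).

*Proof of Theorem 3.5.* We obtain the upper bound by counting tables, and the converse by iterating (9). Write $P_n=P[D\ge n]$, so that $P[D=n]=P_n(1-\sigma_n)$.

For the upper bound we may assume that $E\log(1+c_D)<\infty$, which forces $P_n\to0$. Bernoulli's inequality gives $y/(y+1-\sigma)\le(y/(y+1))^{1-\sigma}$ for $y>0$. Therefore
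$$E(1-V)^j=\prod_{i=0}^{j-1}\frac{c+\sigma+i}{c+1+i}\le\Big(\frac{c+\sigma}{c+\sigma+j}\Big)^{1-\sigma}\le\Big(\frac{1+c}{1+j}\Big)^{1-\sigma}.$$
Summing over $j<m$, we see that $m$ customers occupy at most $(1+c)^{1-\sigma}m^\sigma/\sigma$ tables in expectation.

Take $m$ draws from the measure at depth $N$. The tables at each level are the customers at the level above, and the tables at the root are the distinct values drawn. Jensen's inequality at each level yields
$$\log E\sum_l\big(1-(1-\theta_{N,l})^m\big)\le\sum_{n=0}^NP_n\Big[(1-\sigma_n)\log(1+c_n)+\log\frac1{\sigma_n}\Big]+P_{N+1}\log m.$$
Since $\log(1/\sigma_n)\le(1-\sigma_n)/\sigma_*$, the sum on the right is at most $E\log(1+c_D)+1/\sigma_*$. Let $N\to\infty$ using Fatou's lemma, and then let $m\to\infty$. This proves the bound on $E[K]$.

For the converse, define
$$\chi_n(u)=\frac{c_n}{\sigma_n}\big((1+u/c_n)^{\sigma_n}-1\big).$$
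By concavity, $u\chi_n'(u)\le\chi_n(u)\le u$. Hence
$$\chi_n(u)\ \ge\ u^{\sigma_n}(1/u+1/c_n)^{-(1-\sigma_n)}\ \ge\ (1/u+1/c_n)^{-1}. \tag{10}$$

Fix $\lambda\ge1$ and $N\geq 1$. Set $v_{N+1}=\lambda$ and $v_n=\chi_n(v_{n+1})$ for $0\le n\le N$. Put $\rho_n=(1/\lambda+1/r_n)^{-1}\le\lambda$. Iterating the weaker bound in (10) gives $1/v_{n+1}+1/c_n\le1/\rho_n$. The stronger bound then gives
$$\log v_n\ge\sigma_n\log v_{n+1}+(1-\sigma_n)\log\rho_n.$$
Consequently,
$$\log v_1\ge\log v_0\ge\sum_{n=0}^NP[D=n]\log\rho_n+P_{N+1}\log\lambda\ \ge\ E\log\rho_D.$$

Let $w(\lambda)=\exp(E\log\rho_D)$, which does not depend on $N$. Regularity and $E\log(1+c_D)=\infty$ imply that $r_0>0$ and $E\log r_D=\infty$. By monotone convergence, $w(\lambda)\to\infty$ as $\lambda\to\infty$.

Fix a feature and put $Y_n=(1+v_{n+1}\theta_n/c_n)^{-c_n}$ for $0\le n\le N$. By (9),
$$E[Y_n\mid\mathcal F_{n-1}]=\Big(1+\frac{v_n\theta_{n-1}}{c_n/\sigma_n}\Big)^{-c_n/\sigma_n}\le Y_{n-1},$$
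because $(1+x/a)^{-a}$ decreases in $a$ and $c_n/\sigma_n\ge c_{n-1}$. Since $e^{-\lambda\theta_N}\le Y_N$, we obtain
$$E[e^{-\lambda\theta_N}\mid\mathcal F_0]\le Y_0\le(1+w(\lambda)\theta_0/c_0)^{-c_0}.$$
Letting $N\to\infty$ and then $\lambda\to\infty$ gives $P[\theta_\infty=0\mid\mathcal F_0]=0$. ∎

## E Weight-Dependent Concentrations

*Proof of Theorem 4.1.* Fix a feature and work on the logarithmic scale. Put $t_n=\log(1/\theta_n)$ and $q(t)=e^{-t}g(e^{-t})$. Then $q$ is positive and nonincreasing, and $\int_0^\infty q=\int_0^1g$. The first shape parameter of layer $n$ is $a_nq(t_{n-1})$.

(i) The function $Q(t)=\int_0^tq$ is concave, so
$$Q(t_n)\le Q(t_{n-1})+q(t_{n-1})(t_n-t_{n-1}).$$
Lemma A.3 gives $E[t_n-t_{n-1}\mid\mathcal F_{n-1}]\le1/(a_nq(t_{n-1}))$. Therefore
$$E[Q(t_n)\mid\mathcal F_0]\le Q(t_0)+\sum_{j\ge1}1/a_j<\infty.$$
On $\{\theta_\infty=0\}$ we have $Q(t_n)\to\infty$. By Fatou's lemma, this event has probability zero.

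(ii) Let $\delta=1/20$ and $a_n=1/q(\delta n)$. Then $\sum_{n\ge1}1/a_n\le\delta^{-1}\int_0^\infty q<\infty$. Let $\tau$ be the first $n\ge0$ with $\theta_n>\frac14e^{-\delta(n+1)}$. A surviving feature has $\tau<\infty$.

For $n\ge1$, on $\{\tau\ge n\}$ we have $\theta_{n-1}\le1/4$ and $t_{n-1}\ge\delta n$. The first shape parameter of layer $n$ is then at most 1. By Lemma A.3 and induction,
$$E[\sqrt{\theta_n};\ \tau\ge n\mid\mathcal F_0]\le0.9^{n/2}\sqrt{\theta_0}.$$
Markov's inequality now gives
$$P[\tau<\infty\mid\mathcal F_0]\le2e^{\delta/2}\sqrt{\theta_0}\sum_{n\ge0}(0.9\,e^{\delta})^{n/2}.$$
The series converges because $0.9\,e^{\delta}<1$. Summing over features with (1) shows that $E[K]<\infty$. ∎
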